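# HOW MANY COVARIATES PERMIT CONSISTENT VARIABLE SELECTION IN ADDITIVE MODELS?

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how fast the number $d$ of covariates in an additive model can grow with the sample size $n$ if the significant variables are to be selected consistently. No sparsity is assumed. The components have a bounded derivative of order $s\ge2$, and the non-zero ones have norms bounded away from zero. The joint density of the covariates is unknown, is bounded away from zero and infinity, and has $\gamma\ge0$ bounded derivatives, all uniformly in $d$. We show that the critical size is $d=n^{2r/(2r+1)+o(1)}$, where $r=\max(s,\gamma)$. Beyond it no rule is consistent, even with noiseless responses and a nearly uniform design. When $\gamma\le s$, spline SCAD attains the critical exponent. When $\gamma>s$, its oracle property can fail at a smaller exponent, while an extrapolated backfitting estimator attains the critical size up to logarithmic factors.

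*Key words and phrases:* Backfitting, diverging dimension, minimax lower bound, oracle property, SCAD, unknown design.

## 1. Introduction

Additive models are attractive because each component can be estimated at the univariate rate (Stone (1985)). Xue (2009) showed that the zero components can be identified at the same time. Her spline SCAD applies the penalty of Fan and Li (2001) to the empirical norms of spline components, and it has a local minimizer that selects the correct model with probability tending to one. The theory is for a fixed number $d$ of covariates. It requires neither sparsity nor knowledge of the covariate distribution. We ask how large $d$ can be if both features are kept.

Much of the later work lets $d$ grow but keeps the number $d_0$ of non-zero components small. Huang, Horowitz and Wei (2010) take $d_0$ fixed. Comminges and Dalalyan (2012) give tight conditions for non-additive models, in white noise or with a known design density. The work closest to ours is Wahl (2014a). For components of smoothness $s$ and fixed strength, his Corollary 3 gives consistent selection when $d_0$ is known and at most $n^{2s/(2s+1)}$, up to logarithmic factors. He points out that this restriction has no counterpart in the white noise model. Ferrere, Gamboa and Loubes (2026) study prediction under an unknown design in a similar range of dimensions. To our knowledge, it has not been shown that selection requires such a restriction.

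Smoothness of the design can help. Wahl (2014b) bounds the main bias term of a fitted component by a product of two approximation errors, one for the regression function and one for the design. With $N$ knots per covariate and a density of smoothness $\gamma$, this product is of order $dN^{-s-\gamma}$. Least squares needs $dN\le n$, which suggests the limit $d=n^{(s+\gamma)/(s+\gamma+1)}$ when $\gamma>s$.

In this article we show that the critical exponent is instead
$$\frac{2\max(s,\gamma)}{2\max(s,\gamma)+1}.$$
This holds for non-zero components of fixed strength, and for joint densities whose bounds do not depend on $d$. Smoothness of the design has no effect on the exponent up to order $s$, and beyond that order it alone determines the exponent. The exponent is thus the one in Wahl (2014a) when $\gamma\le s$, and it exceeds the one suggested by the product of biases when $\gamma>s$.

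Our lower bound hides a variable behind many weak, high-frequency dependences. Matching spectral moments in this way was used for linear models with unknown covariance by Verzelen and Gassiat (2018); see also Kong and Valiant (2018). Aronow and Lopatto (2026) use moment matching for variance estimation under a rough design. Here the features are not Gaussian and the density must be bounded and smooth. We handle this with a prior under which the responses are exactly Gaussian given the covariates.

The article is organized as follows. Section 2 states the model, and Section 3 describes the estimators. Section 4 gives the results. Section 5 constructs the examples behind the negative ones. All proofs are in the Appendix.

## 2. The Model

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ and
$$Y=m(\mathbf X)+\varepsilon,\qquad m(\mathbf x)=\alpha_0+\sum_{l=1}^d\alpha_l(x_l),\qquad \int_0^1\alpha_l=0. \tag{2.1}$$
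The target is $\mathcal S_0=\{l\ge1:\alpha_l\ne0\}$. Centering by $E\{\alpha_l(X_l)\}=0$, as in Xue (2009), gives the same set.

Write $\|\cdot\|_2$ for the $L_2$ norm under Lebesgue measure. Every additive function $g$ is decomposed as in (2.1), so that $\|g\|_2^2=g_0^2+\sum_l\|g_l\|_2^2$. Let $\langle g,h\rangle=E\{g(\mathbf X)h(\mathbf X)\}$. The sample mean, inner product and norm are $E_n$, $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. For vectors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the operator norm.

Fix integers $s\ge2$ and $\gamma\ge0$, and constants $L>0$, $\Lambda>1$, $\kappa>0$ and $\sigma\ge0$. Let $\mathcal P_d$ be the class of distributions that satisfy the following conditions.

- **(A1)** Each $\alpha_l$ is in $C^s[0,1]$, with $\|\alpha_l^{(s)}\|_\infty\le L$.
- **(A2)** $\mathbf X$ has a density $f$ with $1/\Lambda\le f\le\Lambda$. If $\gamma\ge1$, its partial derivatives of orders $1,\ldots,\gamma$ are continuous and bounded by $L$.
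- **(A3)** $E(\varepsilon\mid\mathbf X)=0$ and $E(\varepsilon^2\mid\mathbf X)\le\sigma^2$.
- **(A4)** $\|\alpha_l\|_2\ge\kappa$ for all $l\in\mathcal S_0$.

Only $d$ varies with $n$. Holding the constants in (A2) fixed is a real restriction on the positive results, and it strengthens the negative ones.

A rule $\hat{\mathcal S}$ is *consistent* if $\sup_{P\in\mathcal P_d}P(\hat{\mathcal S}\ne\mathcal S_0)\to0$. This is the same as consistency along every sequence of models in $\mathcal P_d$. Similarly, "with high probability" means with probability tending to one uniformly over the models in question.

## 3. Polynomial Spline Estimation

### 3.1. Spline SCAD

Fix a degree $p\ge s-1$. Let $\varphi_N$ be the space of splines of degree $p$ on $N$ equal subintervals of $[0,1]$, with $p-1$ continuous derivatives and integral zero. Let $\mathcal M_N$ consist of the additive functions with components in $\varphi_N$ and an arbitrary constant. The spline SCAD criterion is
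$$\frac12\|Y-g\|_n^2+\sum_{l=1}^dp_\lambda(\|g_l-E_ng_l\|_n),\qquad g\in\mathcal M_N. \tag{3.1}$$
Here $p_\lambda(t)=\lambda t$ for $0\le t\le\lambda$, and $p'_\lambda(t)=(a\lambda-t)_+/(a-1)$ for $t>\lambda$, with $a>2$ fixed.

The *oracle fit* $\hat m^o$ is the least squares fit in $\mathcal M_N$ that uses only the variables in $\mathcal S_0$. Since the penalty is constant beyond $a\lambda$, the local minimizer in Theorems 2 and 3 of Xue (2009) equals $\hat m^o$ with probability tending to one. We therefore take the oracle property to mean that $\hat m^o$ is a local minimizer of (3.1) with high probability.

### 3.2. A multilevel spline basis

Our other estimators use more than $n$ basis functions. Take $N_j=2^jN_0$ for $0\le j\le J$, and put $N=N_J$. Split the sample in half. From the first half compute the least squares fit $\tilde m$ in $\mathcal M_{N_0}$, using all the variables. Define
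$$D(g,h)=g_0h_0+\sum_{l=1}^d\langle g_l,h_l\rangle,$$
and let $\hat D$ be its empirical version from the first half.

For each variable, apply the Gram–Schmidt process with respect to $\hat D$ along $\varphi_{N_0}\subset\cdots\subset\varphi_{N_J}$. Together with the constant $1$, this gives a $\hat D$-orthonormal basis of $\mathcal M_N$, which we collect in a vector $\Psi$. A basis function has level $j$ if it was added at $\varphi_{N_j}$, and the constant has level $0$. Let $\Pi_j$ be the projection onto the coordinates of level $j$. If $\hat D$ or the pilot Gram matrix is singular, our rules return the empty set.

Given the first half, set
$$R=Y-\tilde m(\mathbf X),\qquad G=E(\Psi\Psi^T),\qquad \zeta=E(\Psi R),\qquad \beta^*=G^{-1}\zeta. \tag{3.2}$$
Then $m^*=\tilde m+\Psi^T\beta^*$ is the projection of $m$ onto $\mathcal M_N$ under $\langle\cdot,\cdot\rangle$. From an estimate $\hat\beta$, let $\hat\alpha_l$ be the $l$th component of $\tilde m+\Psi^T\hat\beta$, and select
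$$\hat{\mathcal S}=\{l:\|\hat\alpha_l\|_2>1/\log n\}. \tag{3.3}$$

### 3.3. Extrapolated backfitting algorithm

Divide the second half of the sample into $\lceil\log^2n\rceil$ groups. Divide each group into $t_n=\lceil\log^3n\rceil$ batches of a common size $n_0\asymp n/\log^5n$. Within a group, $E^{(t)}$ denotes the average over batch $t$.

Let $\omega=1/\log n$ and $W(z)=\sum_{j=0}^Jz^j\Pi_j$, where $z$ is a complex variable. Starting from $\beta_0=0$, compute
$$\beta_t=(1-\omega)\beta_{t-1}+\omega W(z)\Big[\beta_{t-1}+E^{(t)}\{\Psi(R-\Psi^T\beta_{t-1})\}\Big],\qquad 1\le t\le t_n. \tag{3.4}$$
The result is a polynomial $\beta_{t_n}(z)=\sum_ib_iz^i$ with real vector coefficients. Each group reports $\Pi_0\sum_{i\le M}b_i$, and $\hat\beta$ is the coordinatewise median of these reports.

- **Remark 1:** Iteration (3.4) is a relaxed, simultaneous form of backfitting (Buja, Hastie and Tibshirani (1989)) in which level $j$ is damped by $z^j$. The wanted value is $z=1$. We show that the variance is small on $|z|=2^{-1/2}$, and that smoothness of the design controls the level-zero mean on $|z|=2^\gamma$. Truncating the power series carries the estimate from the small circle to $z=1$.
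- **Remark 2:** The truncation discards products of sample Gram matrices whose total level is too high. This idea goes back to the truncated higher order influence functions of Robins, Li, Tchetgen and van der Vaart (2008).

### 3.4. Smoothing and tuning parameters

The algorithm is used when $\gamma>s$. With $\nu=n^{1/(2\gamma+1)}$, take
$$p\ge\gamma-1,\qquad N_0=\lceil\nu\rceil,\qquad J=\min\{j:N_j\ge\nu^{2\gamma/(s+\gamma)}\},\qquad M=\lceil\log_2\nu\rceil. \tag{3.5}$$
These choices do not involve $L$, $\Lambda$, $\kappa$ or $\sigma$. The computing time is polynomial in $n$. The sample splitting is chosen to simplify the proofs, and we make no claim about finite sample performance.

## 4. Asymptotic Properties

Let $\ell_n=\sqrt{\log n\,\log\log n}$. We begin with the lower bound, which applies to every selection rule.

**Theorem 1.** *Suppose that*
$$d\ge\begin{cases}n^{2s/(2s+1)}\exp(4\ell_n),&\gamma\le s,\\[2pt] n^{2\gamma/(2\gamma+1)}(\log n)^{24\gamma+15},&\gamma>s.\end{cases} \tag{4.1}$$
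*Then*
$$\liminf_{n\to\infty}\ \inf_{\hat{\mathcal S}}\ \sup_{P\in\mathcal P_d}P(\hat{\mathcal S}\ne\mathcal S_0)\ge\frac12 .$$
*This remains true if the variables $2,\ldots,d$ are known to be significant, and $\varepsilon$ is independent of $\mathbf X$ with any known distribution allowed by* (A3), *including $\varepsilon=0$.*

Since $L$ and $\Lambda-1$ can be arbitrarily small, Theorem 1 holds in every $C^\gamma$ neighborhood of the uniform density. We next compare spline SCAD with this bound. Put $\rho_n=\sqrt{N/n}+N^{-s}$.

**Theorem 2.** *Let $N$ be non-random, with $dN\log n/n\to0$.*

(a) *If $\lambda=\lambda_n\to0$ and $\sqrt d\,\rho_n/\lambda_n\to0$, then spline SCAD has the oracle property over $\mathcal P_d$. Moreover, thresholding the component norms of the full least squares fit at $\lambda_n$ is a consistent rule. Such $N$ and $\lambda_n$ exist whenever $d=o\{(n/\log n)^{2s/(2s+1)}\}$.*

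(b) *Let $\gamma>s$ and $d=\lfloor n^\delta\rfloor$, where*
$$\frac{s+\gamma}{s+\gamma+1}<\delta<\frac{2\gamma}{2\gamma+1}.$$
*There is a sequence of models in $\mathcal P_d$ under which, with probability tending to one, $\hat m^o$ is not a local minimizer of* (3.1) *for any $\lambda>0$.*

Part (a) is a routine extension of Xue (2009), in essentially the range covered by Wahl (2014a). Theorem 1 shows that its exponent cannot be improved when $\gamma\le s$. In the range of part (b), selection is still possible by other means.

**Theorem 3.** *Let $\gamma>s$ and $d\le n^{2\gamma/(2\gamma+1)}(\log n)^{-6}$. Over $\mathcal P_d$, extrapolated backfitting with the choices* (3.5) *satisfies $\max_l\|\hat\alpha_l-\alpha_l\|_2\le C(\log n)^{-6}$ with high probability, for a constant $C$. Hence the rule* (3.3) *is consistent.*

Thus the second bound in (4.1) is sharp up to the power of the logarithm. The first is sharp up to the constant that multiplies $\ell_n$.

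**Theorem 4.** *Let $\gamma\le s$ and $d\le n^{2s/(2s+1)}\exp\{\ell_n/(10s+5)\}$. Then a consistent rule over $\mathcal P_d$ exists.*

Combining Theorems 1, 3 and 4 gives the critical exponent.

**Corollary.** *Let $r=\max(s,\gamma)$ and $\log d/\log n\to\delta$. A consistent rule over $\mathcal P_d$ exists if $\delta<2r/(2r+1)$, and none exists if $\delta>2r/(2r+1)$.*

For example, take $s=2$. The critical exponent is $4/5$ for $\gamma=0,1,2$. For $\gamma=4$ it is $8/9$, while the oracle property of spline SCAD can fail as soon as $\delta>6/7$. We do not determine whether that property holds for $2s/(2s+1)\le\delta\le(s+\gamma)/(s+\gamma+1)$.

## 5. Examples

Let $\chi(x)=2x-1$. Fix a compactly supported $C^\infty$ function $\psi$ with $\psi(t)=t$ near zero and
$$\|\psi\|_\infty\le\min\{L/2,\ 1-1/\Lambda,\ (\log\Lambda)/2\}.$$

### 5.1. Models that no rule can distinguish

Let $d$ be the smallest integer satisfying (4.1). Put
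$$q=\begin{cases}\big\lceil\sqrt{\log n/\log\log n}\,\big\rceil,&\gamma\le s,\\[2pt] \big\lfloor\log n/\{6(2\gamma+1)\log\log n\}\big\rfloor,&\gamma>s,\end{cases}$$
and
$$\tau=(\log n)^{-5},\qquad N=\lceil n^{1+2/q}(\log n)^3/d\rceil,\qquad k=2N(d-1).$$
Let $\Phi(\mathbf x)\in\mathbb R^k$ have entries $\sqrt{2/k}\cos(2\pi tx_l)$ and $\sqrt{2/k}\sin(2\pi tx_l)$, for $1\le t\le N$ and $2\le l\le d$. Then $|\Phi|\equiv1$ and $\int\Phi\Phi^T=I/k$.

For $\theta=(\theta_1,\ldots,\theta_q)\in(\mathbb R^k)^q$, write $T_j=\theta_j^T\Phi$ and
$$H_\theta=\tau\sum_{j=1}^q\Big\{\chi(x_1)T_j-\frac j2T_j^2\Big\},\qquad Z_\theta=\int e^{H_\theta},\qquad f_\theta=\frac{e^{H_\theta}}{Z_\theta}. \tag{5.1}$$
The design density is the truncated version $\bar f_\theta\propto e^{\psi(H_\theta)}$. The prior is
$$\pi(d\theta)\propto Z_\theta^n\,e^{-|\theta|^2/2}\,d\theta. \tag{5.2}$$
Its factor $Z_\theta^n$ cancels the normalizing constants in the likelihood under $f_\theta$.

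Next let
$$Q(x)=\frac{(1-x)^q}{\prod_{j=1}^q(1+j\tau x)},\qquad u_j=\frac{\tau^{-q}(1+j\tau)^q}{\prod_{j'\ne j}(j-j')}.$$
Since $Q(0)=1$, the rational function $\{1-Q(x)\}/x$ vanishes at infinity and has only the simple poles $-1/(j\tau)$. Computing its residues gives
$$\sum_{j=1}^q\frac{\tau u_jx}{1+j\tau x}=1-Q(x). \tag{5.3}$$
With $g_\theta=\sum_ju_jT_j$, the two regression functions are
$$m_\theta^\pm=\kappa\Big[\chi(x_1)\pm\{\chi(x_1)-g_\theta\}+2\sum_{l\ge2}\chi(x_l)\Big]. \tag{5.4}$$
The first variable is significant in $m_\theta^+$ and absent from $m_\theta^-$. Identity (5.3) makes the conditional law of the sampled values of $\chi(x_1)-g_\theta$ almost symmetric, so the data do not reveal the sign.

### 5.2. A model in which spline SCAD loses the oracle property

In the setting of Theorem 2(b), let $N'$ be the smallest multiple of $N$ with $N'\ge n/d$. Let $w\ne0$ be a smooth function of period one that is orthogonal on $[0,1]$ to the polynomials of degree at most $p$. With $U=\sum_{l\ge2}w(N'x_l)$, take $\varepsilon=0$ and
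$$f=1+\chi(x_1)\,\psi(N'^{-\gamma}U),\qquad m=N'^{-s}U+2\kappa\sum_{l\ge2}\chi(x_l). \tag{5.5}$$
The splines cannot fit $U$, and the redundant variable $X_1$ is correlated with it.

## Appendix

Positive constants $c$ and $C$ do not depend on $n$, $d$ or the model, and $n$ is taken large. We use the following known facts.

**(F1)** (de Boor (2001).) If $1\le t\le p+1$, $h\in C^t[0,1]$ and $\int h=0$, then $\inf_{g\in\varphi_N}\|h-g\|_2\le C\|h^{(t)}\|_\infty N^{-t}$. Also $\|g\|_\infty^2\le CN\|g\|_2^2$ on $\varphi_N$, and hence $\|g\|_\infty^2\le CdN\|g\|_2^2$ on $\mathcal M_N$.

**(F2)** (Matrix Bernstein inequality, Tropp (2012).) Let $v_1,\ldots,v_n$ be i.i.d. vectors of dimension at most $n$, with $|v_i|^2\le b\le n/\log n$ and $\|Ev_iv_i^T\|\le\Lambda$. Then $\|n^{-1}\sum_iv_iv_i^T-Ev_1v_1^T\|\le C\sqrt{b\log n/n}$ with probability at least $1-n^{-2}$.

**(F3)** (Tropp (2016).) Independent positive semidefinite $n\times n$ random matrices satisfy
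$$E\Big\|\sum_iS_i\Big\|\le2\Big\|\sum_iES_i\Big\|+C(\log n)E\max_i\|S_i\|.$$

**(F4)** (Brascamp and Lieb (1976).) A density proportional to $e^{-|\theta|^2/4}$ times a log-concave function has covariance matrix at most $2I$.

**(F5)** Suppose each of at most $n^2$ statistics is replicated independently $\lceil\log^2n\rceil$ times. With high probability, every median is within two standard deviations of the corresponding mean. This follows from the inequalities of Chebyshev and Hoeffding.

**Lemma A.1.** *Let $dN\log n/n\to0$. With high probability, $\|g\|_2^2/(2\Lambda)\le\|g\|_n^2\le2\Lambda\|g\|_2^2$ on $\mathcal M_N$. The full least squares fit and the oracle fit are both within $O_p(\sqrt d\,\rho_n)$ of $m$ in $\|\cdot\|_2$.*

**Proof.** The first claim follows from (F1) and (F2), applied to a Lebesgue-orthonormal basis. Let $m^\circ$ be the Lebesgue projection of $m$ onto $\mathcal M_N$. It uses only variables in $\mathcal S_0$, and $E\|m-m^\circ\|_n^2\le CdN^{-2s}$. The empirical distance from either fit to $m^\circ$ is at most $\|m-m^\circ\|_n$ plus the norm of the projected errors. The latter has mean square at most $CdN/n$. The first claim converts this distance to $\|\cdot\|_2$. ∎

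**Lemma A.2.** *In Section 3.2, let $d\le n$ and $N\log n/n\to0$. With high probability,*
$$|\hat D(g,h)-D(g,h)|\le e_n\|g\|_2\|h\|_2\quad\text{on }\mathcal M_N,\qquad e_n=C\sqrt{N\log n/n}. \tag{A.1}$$
*On this event, with $V=1+\|m-\tilde m\|_2^2$, the following hold for all real vectors $u,v$.*

(i) *$c|v|\le\|\Psi^Tv\|_2\le C|v|$, $cI\le G\le CI$, $|\zeta|^2\le CV$ and $ER^2\le CV$.*

(ii) *$|\Pi_j\Psi|^2\le CdN_j$ and $|\Psi|^2\le CdN$ everywhere.*

(iii) *$E\{(\Psi^Tv)^2R^2\}\le CNV|v|^2$ and $E\{(\Psi^Tv)^2(\Psi^Tu)^2\}\le CN|u|^2|v|^2$.*

**Proof.** Apply (F2) to each variable and take a union bound to get (A.1). Then (i) follows from (A2) and (A3), and (ii) follows from (F1).

For (iii), let $g\in\mathcal M_N$ and let $h$ be additive, both with constant term zero. The coordinates are independent under Lebesgue measure, so expanding the product gives
$$\int g^2h^2\le\sum_l\int g_l^2h_l^2+3\|g\|_2^2\|h\|_2^2\le CN\|g\|_2^2\|h\|_2^2.$$
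Constant terms change only $C$. Now take $g=\Psi^Tv$, with $h=m-\tilde m$ or $h=\Psi^Tu$, and use (A2) and (A3). ∎

**Lemma A.3.** *Let $1\le\gamma\le p+1$ and $N\ge1$. If an additive $g$ is $D$-orthogonal to $\mathcal M_N$, then for every additive $h$,*
$$|\langle g,h\rangle-D(g,h)|\le C\sqrt d\,N^{-\gamma}\|g\|_2\|h\|_2.$$

**Proof.** Here $g_0=0$, so the difference equals $\sum_l\int_0^1g_lv_l$, where $v_l(x_l)=\int(h-h_l)f\,d\mathbf x_{-l}$. The function $h-h_l$ does not depend on $x_l$. Hence $v_l$ and its first $\gamma$ derivatives are bounded by $C\|h\|_2$.

Let $f_l$ be the marginal density of $X_l$, and choose $c_l$ so that $w_l=(v_l-c_l)/f_l$ has integral zero. Then $|c_l|\le\|v_l\|_\infty$ and $\|w_l^{(\gamma)}\|_\infty\le C\|h\|_2$. For every $\phi\in\varphi_N$,
$$\int g_lv_l=\int g_lw_lf_l=\int g_l(w_l-\phi)f_l.$$
By (F1) this is at most $CN^{-\gamma}\|g_l\|_2\|h\|_2$ in absolute value. Sum over $l$ and use the Cauchy–Schwarz inequality. ∎

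### Proof of Theorem 1

It suffices to treat the smallest $d$ in (4.1). Further covariates can be taken independent and uniform, each with component $2\kappa\chi$. It also suffices to treat $\varepsilon=0$, since adding independent noise cannot increase total variation distance.

We use the notation of Section 5.1. Note that $q\to\infty$, $q\le\log n$, and $n^{1+2/q}\log^3n\le k\le n^{1+o(1)}$. With $\eta=7\sqrt{\log n/(d-1)}$, we have
$$\tau^{-q}N^s\eta\to0,\qquad N^\gamma\eta\to0. \tag{A.2}$$
Indeed, if $\gamma\le s$, the logarithm of the first quantity is at most
$$\{5+2s-2(2s+1)+o(1)\}\ell_n=\{3-2s+o(1)\}\ell_n,$$
and the second quantity is smaller than the first. If $\gamma>s$, then
$$N=n^{1/(2\gamma+1)}(\log n)^{o(1)},\qquad \eta\asymp n^{-\gamma/(2\gamma+1)}(\log n)^{-12\gamma-7},\qquad \tau^{-q}\le n^{5/\{6(2\gamma+1)\}},$$
and (A.2) follows because $\gamma-s\ge1$. In both cases (A.2) implies $N\log n/d\to0$.

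*Step 1. The prior is concentrated on small components.* Completing the square in (5.1) gives
$$H_\theta=\tau\sum_j\frac{\chi^2(x_1)}{2j}-\Gamma,\qquad \Gamma=\tau\sum_j\frac{\{\chi(x_1)-jT_j\}^2}{2j}\ge0.$$
Thus $Z_\theta\le e^{\tau q}$. On the ball $\Theta_0=\{|\theta|^2\le4qk\}$, Jensen's inequality gives $Z_\theta\ge\exp(\int H_\theta)\ge e^{-2\tau q^2}$. Hence
$$f_\theta\le2e^{-\Gamma}\le2,\qquad\theta\in\Theta_0. \tag{A.3}$$
The standard Gaussian measure of $\Theta_0^c$ is at most $e^{-qk/2}$. Therefore $\pi(\Theta_0^c)\le2\exp(3\tau q^2n-qk/2)\to0$.

For a unit vector $v=(v_1,\ldots,v_q)$, the directional derivatives in $\theta$ satisfy $\partial_v^2H_\theta\le0$ and
$$(\partial_vH_\theta)^2=\tau^2\Big[\sum_j\{\chi(x_1)-jT_j\}v_j^T\Phi\Big]^2\le2q\tau\Gamma\sum_j(v_j^T\Phi)^2.$$
By (A.3) and $\Gamma e^{-\Gamma}\le1$, on $\Theta_0$ we have
$$\partial_v^2\log Z_\theta\le\int(\partial_vH_\theta)^2f_\theta\le\frac{4q\tau}k\le\frac1{2n}.$$
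So (F4) applies to $\pi_0=\pi(\cdot\mid\Theta_0)$ and to all its exponential tilts. The substitution $x_1\mapsto1-x_1$ shows that $Z_{-\theta}=Z_\theta$, so $\pi_0$ has mean zero. Integrating the variance bound twice gives $E_{\pi_0}\exp(v^T\theta)\le\exp(|v|^2)$ for every $v$.

Let $T_{jl}$ be the $l$th additive component of $T_j$. For fixed $x$, $T_{jl}(x)=v^T\theta$ with $|v|^2=1/(d-1)$. Thus
$$\pi_0\{|T_{jl}(x)|>\eta/2\}\le2\exp\{-(d-1)\eta^2/16\}\le2n^{-3}.$$
A trigonometric polynomial $T$ of degree $N$ obeys Bernstein's inequality $\|T'\|_\infty\le2\pi N\|T\|_\infty$. Its supremum norm is therefore at most twice its largest absolute value on a grid of $7N$ equally spaced points. Since $7Nqd\le n^2$, a union bound shows that
$$\Theta_1=\{\theta\in\Theta_0:\max_{j,l}\|T_{jl}\|_\infty\le\eta\}$$
satisfies $\pi(\Theta_1)\to1$.

*Step 2. For $\theta\in\Theta_1$, both models $(\bar f_\theta,m_\theta^\pm)$ belong to $\mathcal P_d$.* The formula for $u_j$ gives
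$$\sum_j|u_j|\le\tau^{-q}e^{\tau q^2}\frac{2^{q-1}}{(q-1)!}\le3\tau^{-q},\qquad |u_1|\ge(q\tau)^{-q}\ge1. \tag{A.4}$$
Each component of $g_\theta$, and its derivative of order $s$, is therefore bounded by $3\tau^{-q}(2\pi N)^s\eta\to0$. Since $\chi^{(s)}=0$ and $\|2\chi\|_2=2/\sqrt3>1$, conditions (A1) and (A4) hold.

The bound on $\psi$ gives $1/\Lambda\le\bar f_\theta\le\Lambda$. Where $H_\theta$ lies in the support of $\psi$, we have $\Gamma\le C$ and so $|T_j|\le C\tau^{-1/2}$. By (A.2), the partial derivatives of $T_j$ of orders $1,\ldots,\gamma$ are bounded by one. On this region the corresponding derivatives of $H_\theta$ are thus $O(q^2\tau^{1/2})=o(1)$. By the chain rule, those of $\bar f_\theta$ are $o(1)$ everywhere. This proves (A2).

We also need that the truncation is negligible. Under Lebesgue measure, $T_j$ is a sum of $d-1$ independent centered terms bounded by $\eta$. By Hoeffding's inequality, $\max_j|T_j|\le14\log n$ outside a set of measure $2qn^{-2}$. Outside that set, $|H_\theta|\le C\tau q^2\log^2n\to0$, so $\psi(H_\theta)=H_\theta$. Both $e^{H_\theta}$ and $e^{\psi(H_\theta)}$ are bounded, and their integrals are bounded below. Hence
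$$n\int|f_\theta-\bar f_\theta|\le Cq/n\to0. \tag{A.5}$$

*Step 3. The feature vectors are almost orthogonal.* Fix $\theta\in\Theta_0$ and draw $\mathbf X_1,\ldots,\mathbf X_n$ from $f_\theta$. Let $\boldsymbol\Phi$ have rows $\Phi(\mathbf X_i)^T$, and let $K=\boldsymbol\Phi\boldsymbol\Phi^T$. The diagonal entries of $K$ equal one.

Under the uniform design, $K_{ii'}$ for $i\ne i'$ is a sum of $d-1$ independent centered terms. They are bounded by $1/(d-1)$ and have total variance $1/k$. Since $N\log n/d\to0$, Bernstein's tail inequality gives $P(|K_{ii'}|>4\sqrt{\log n/k})\le2n^{-7}$. By (A.3), this probability is at most four times larger under $f_\theta$. As $|K_{ii'}|\le1$,
$$E\max_{i\ne i'}K_{ii'}^2\le C(\log n)/k.$$

We now decouple, as in Vershynin (2012, Section 5.5). Let $\Delta$ be a diagonal matrix with independent Bernoulli$(1/2)$ entries. Then $K-I=4E_\Delta\{\Delta K(I-\Delta)\}$, and
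$$\|\Delta K(I-\Delta)\|^2=\Big\|\sum_{i:\Delta_{ii}=0}y_iy_i^T\Big\|,\qquad y_i=\Delta\boldsymbol\Phi\,\Phi(\mathbf X_i).$$
Condition on $\Delta$ and on the observations with $\Delta_{ii}=1$. The vectors $y_i$ in the sum are then independent, with $E(y_iy_i^T)\le(2/k)\Delta K\Delta$ and $|y_i|^2\le n\max_{i'\ne i}K_{ii'}^2$. Jensen's inequality and (F3) give
$$E\|K-I\|^2\le C\frac nkE\|K\|+C\frac{n\log^2n}k.$$
Now $\|K\|\le2+\|K-I\|^2$ and $n/k\to0$. It follows that $E\|K-I\|^2\le Cn^{-2/q}/\log n$. Uniformly over $\Theta_0$, with probability tending to one,
$$\|K-I\|\le n^{-1/q}\le1/2. \tag{A.6}$$

*Step 4. The two mixtures are indistinguishable.* Draw $\theta$ from $\pi$, and then the covariates from $f_\theta$. Their joint density is proportional to $\exp\{-|\theta|^2/2+\sum_iH_\theta(\mathbf X_i)\}$. Write $\boldsymbol\chi=(\chi(X_{i1}))_{i\le n}$. Given the covariates, the $\theta_j$ are independent Gaussian vectors. Their precision matrices are $I+j\tau\boldsymbol\Phi^T\boldsymbol\Phi$, and their means are $\tau(I+j\tau\boldsymbol\Phi^T\boldsymbol\Phi)^{-1}\boldsymbol\Phi^T\boldsymbol\chi$. Thus
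$$\boldsymbol\Phi\theta_j\sim\mathcal N(\tau K_j\boldsymbol\chi,K_j),\qquad K_j=K(I+j\tau K)^{-1}.$$
By (5.3), the vector with entries $\chi(X_{i1})-g_\theta(\mathbf X_i)$ has conditional law
$$\mathcal N\{Q(K)\boldsymbol\chi,\ \Omega\},\qquad\Omega=\sum_ju_j^2K_j.$$
On the event (A.6), we have $|Q(K)\boldsymbol\chi|\le\|K-I\|^q\sqrt n\le n^{-1/2}$, and $\Omega\ge I/3$ by (A.4). By Pinsker's inequality, this law is within $\sqrt{3/n}$ of its reflection in total variation.

The covariates have the same marginal law for both signs in (5.4). Steps 1 and 3 show that (A.6) has probability tending to one under that law. The two laws of the data therefore have total variation distance $o(1)$.

Finally, replace $\pi$ by $\pi(\cdot\mid\Theta_1)$ and $f_\theta$ by $\bar f_\theta$. By Step 1 and (A.5), each law changes by $o(1)$. By Step 2 both are now mixtures of models in $\mathcal P_d$, with $\mathcal S_0=\{1,\ldots,d\}$ in one and $\mathcal S_0=\{2,\ldots,d\}$ in the other. The two average error probabilities of any rule sum to at least $1-o(1)$. ∎

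### Proof of Theorem 2

(a) Let $\hat m^f$ be the full least squares fit. By Lemma A.1, both $\hat m^f$ and $\hat m^o$ are within $o_p(\lambda_n)$ of $m$ in $\|\cdot\|_2$. This proves the claim about thresholding. It also shows that, with high probability, $\|\hat m^f-\hat m^o\|_n\le\lambda_n$ and the centered empirical norm of every component of $\hat m^o$ indexed by $\mathcal S_0$ exceeds $a\lambda_n$.

Add a sufficiently small $g\in\mathcal M_N$ to $\hat m^o$. The penalty increases by $\lambda_n\sum_{l\notin\mathcal S_0}\|g_l-E_ng_l\|_n$. By the normal equations, the first term of (3.1) decreases by at most
$$\langle Y-\hat m^o,g\rangle_n=\sum_{l\notin\mathcal S_0}\langle\hat m^f-\hat m^o,\,g_l-E_ng_l\rangle_n,$$
which does not exceed that increase. So $\hat m^o$ is a local minimizer. For the last claim, choose $N$ with $d^{1/(2s)}=o(N)$ and $N=o\{n/(d\log n)\}$. Then $\sqrt d\,\rho_n\to0$, and a suitable $\lambda_n$ exists.

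(b) Use (5.5), noting that $N'\sim n/d$. After $w$ is multiplied by a small constant, (A1) and (A2) hold. Condition (A4) holds because $w(N'\cdot)$ is orthogonal to $\chi$. The variables $X_2,\ldots,X_d$ are independent and uniform.

Let $\mathbf B$ be a Lebesgue-orthonormal basis of the oracle spline space, and let $\hat\Pi$ be the empirical projection onto that space. Since $E(\mathbf BU)=0$, (F1) gives $E|E_n(\mathbf BU)|^2\le Cd^2N/n=o(d)$. By Lemma A.1, both $\|\hat\Pi U\|_n^2$ and $\|\hat\Pi U\|_2^2$ are $o_p(d)$. Also $EU^4\le Cd^2$, so
$$\|U-\hat\Pi U\|_n^2=\{1+o_p(1)\}\,d\,\|w\|_2^2.$$
The oracle residual is $Y-\hat m^o=N'^{-s}(U-\hat\Pi U)$, which does not involve the first covariate.

Because $\delta<2\gamma/(2\gamma+1)$, the quantity $\sqrt d\,N'^{-\gamma}$ tends to zero polynomially. By Hoeffding's inequality, with high probability $\psi(N'^{-\gamma}U)=N'^{-\gamma}U$ at all sample points. Given the other covariates, the $\chi(X_{i1})$ are then independent and bounded, with means $N'^{-\gamma}U(\mathbf X_i)/3$. Hence
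$$\langle\chi(x_1),Y-\hat m^o\rangle_n=\tfrac13N'^{-s-\gamma}\|U-\hat\Pi U\|_n^2+O_p(N'^{-s}\sqrt{d/n}).$$
This tends to infinity in probability, because $\delta>(s+\gamma)/(s+\gamma+1)$.

If $\hat m^o$ is a local minimizer, perturbing it along $\chi(x_1)$ shows that $\lambda$ is at least this inner product. On the other hand, $\|\hat\Pi U\|_2^2=o_p(d)$ implies that some fitted component is within $o_p(1)$ of $2\kappa\chi$. Its centered empirical norm then lies in $(0,\lambda)$ with high probability. Shrinking this component lowers the penalty to first order, and changes the sum of squares only to second order. So $\hat m^o$ is not a local minimizer. ∎

### Proof of Theorem 3

The choices (3.5) and the bound on $d$ give $J\le C\log n$, $N\le C\nu^2$, and
$$\frac{dN_0}n\le\frac2{\log^6n},\qquad\sqrt d\,N_0^{-\gamma}\le\frac1{\log^3n},\qquad dN^{-s-\gamma}\le\frac1{\log^6n}. \tag{A.7}$$
By Lemmas A.1 and A.2, with high probability (A.1) holds and $V\le\nu^{2(\gamma-s)}$. We condition on such a first half of the sample, and put $F=G-I$.

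*Step 1. The mean iteration contracts on a large disc.* Let $j\ge1$, $g=\Psi^T\Pi_ju$ and $h=\Psi^Tv$, where $|u|=|v|=1$. Then $v^TF\Pi_ju=\langle g,h\rangle-\hat D(g,h)$. Let $g'$ be the $D$-orthogonal projection of $g$ onto $\mathcal M_{N_{j-1}}$. Since $\hat D(g,g')=0$, (A.1) gives $\|g'\|_2\le Ce_n$. Applying Lemma A.3 to $g-g'$ yields
$$\|F\Pi_j\|\le C(\sqrt d\,N_j^{-\gamma}+e_n).$$
Because $(2\gamma+1)/(s+\gamma)<2$,
$$2^{\gamma J}e_n\le CN^{\gamma+1/2}\nu^{-2\gamma-1/2}\sqrt{\log n}\le C\sqrt{(\log n)/\nu}.$$
Together with (A.7), this gives $\sum_{j\ge1}2^{\gamma j}\|F\Pi_j\|\to0$. As $F$ is symmetric, $\|FW(z)-\Pi_0F\Pi_0\|\to0$ uniformly for $|z|\le2^\gamma$.

Define $A(z)=(1-\omega)I-\omega FW(z)$. The symmetric matrix $I+\Pi_0F\Pi_0=\Pi_0G\Pi_0+(I-\Pi_0)$ has eigenvalues in $[c,C]$. Therefore
$$\|A(z)\|\le1-c\omega,\qquad|z|\le2^\gamma. \tag{A.8}$$

Iteration (3.4) can be written as
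$$\beta_t=A^T\beta_{t-1}+\omega W\zeta+\omega W\xi_t,\qquad \xi_t=E^{(t)}\{\Psi(R-\Psi^T\beta_{t-1})\}-(\zeta-G\beta_{t-1}).$$
The $\xi_t$ are martingale differences, and the transpose is taken without conjugation.

*Step 2. Bias.* Since $A^TW=WA$ and $\Pi_0W=\Pi_0$,
$$\Pi_0E\beta_{t_n}(z)=\omega\Pi_0\sum_{t=0}^{t_n-1}A(z)^t\zeta.$$
By (A.8), its norm is at most $C\sqrt V$ on $|z|=2^\gamma$. Cauchy's formula gives $|\Pi_0Eb_i|\le C2^{-\gamma i}\sqrt V$. At $z=1$ we have $A=I-\omega G$, so $|E\beta_{t_n}(1)-\beta^*|\le Ce^{-c\log^2n}\sqrt V$. Thus
$$\Big|\Pi_0\sum_{i\le M}Eb_i-\Pi_0\beta^*\Big|\le C\nu^{-\gamma}\sqrt V\le C\nu^{-s}. \tag{A.9}$$

*Step 3. Variance.* Let $|z|=2^{-1/2}$. By Lemma A.2(i), (ii) and (A.7),
$$E|W\xi_t|^2\le C\sum_{j=0}^J2^{-j}\frac{dN_j}{n_0}\,(V+E|\beta_{t-1}|^2)\le C(V+E|\beta_{t-1}|^2).$$
With (A.8) and convexity of the square, this gives
$$E|\beta_t|^2\le(1-c\omega+C\omega^2)E|\beta_{t-1}|^2+C\omega V.$$
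Hence $E|\beta_t|^2\le CV$ for all $t$. Lemma A.2(iii), applied to real and imaginary parts, now gives $E|v^T\xi_t|^2\le CNV|v|^2/n_0$ for every fixed complex $v$. Since
$$\beta_{t_n}-E\beta_{t_n}=\omega\sum_{t=1}^{t_n}(A^T)^{t_n-t}W\xi_t,$$
each coordinate of $\beta_{t_n}(z)$ has variance at most $CNV/n_0$.

Apply Cauchy's formula on $|z|=2^{-1/2}$, followed by Minkowski's inequality. Each coordinate of $\sum_{i\le M}b_i$ then has variance at most
$$C2^MNV/n_0\le C\nu^{2-2s}\log^5n.$$
Each variable has at most $C\nu$ coordinates of level zero. By (F5) and (A.9), with high probability the block of $\hat\beta-\Pi_0\beta^*$ belonging to every variable has squared norm at most
$$C\nu^{3-2s}\log^5n\le C\nu^{-1}\log^5n. \tag{A.10}$$

*Step 4. Approximation.* Let $m^D$ be the $D$-orthogonal projection of $m$ onto $\mathcal M_N$. This projection acts on each component separately, so its $l$th component is within $CN^{-s}$ of $\alpha_l$. Put $h=m^*-m^D$. Lemma A.3 gives
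$$\langle h,h\rangle=\langle m-m^D,h\rangle\le CdN^{-s-\gamma}\|h\|_2.$$
By (A.7), the $l$th component of $m^*$ is within $C\log^{-6}n$ of $\alpha_l$. By (F1), it is also within $C\log^{-6}n$ of $\varphi_{N_0}$.

The function $\tilde m+\Psi^T\Pi_0\beta^*$ is the $\hat D$-orthogonal projection of $m^*$ onto $\mathcal M_{N_0}$, which again acts componentwise. Its $l$th component is therefore within $C\log^{-6}n$ of $\alpha_l$. Together with (A.10), this proves the bound. Consistency follows from (A4). ∎

### Proof of Theorem 4

We approximate $G^{-1}$ by a polynomial and estimate the resulting moments without bias, as in Kong and Valiant (2018). The polynomial is chosen from the data. Its accuracy comes from the mechanism behind the superlinear convergence of conjugate gradients (Winther (1980)).

Let $\bar d$ be the stated bound on $d$. In Section 3.2, take $N_0=\lfloor n/(\bar d\log^2n)\rfloor$ and the smallest $J$ with $N\ge\bar d^{1/(2s)}\log n$. Let $q=\lceil\sqrt{\log n/\log\log n}\,\rceil$. Then
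$$N\le n^{1/5+o(1)},\qquad \bar dN/n=e^{\{1+o(1)\}\ell_n/(10s)},\qquad \bar dN_0^{-2s}=e^{\{1/5+o(1)\}\ell_n},$$
and $\|m^*-m\|_2\le C\sqrt dN^{-s}\le C\log^{-2}n$. With high probability (A.1) holds and $V\le e^{\ell_n/4}$. We condition on such a first half.

*Step 1. A good polynomial exists.* Take a Lebesgue-orthonormal basis of $\mathcal M_N$ made of the constant and univariate functions. In this basis, the non-zero entries of the form $\langle\cdot,\cdot\rangle-D$ are integrals of $f$ against an orthonormal system, each occurring twice. By Bessel's inequality their squares sum to at most $2\Lambda$. Thus $G-I$ is the sum of a matrix with bounded Frobenius norm and a matrix with operator norm at most $Ce_n$.

Let $x_1,\ldots,x_q$ be the eigenvalues of $G$ farthest from one. By Weyl's inequality, all the others are within $C/\sqrt q$ of one. For $\mathbf c=(c_0,\ldots,c_{2q})$ write $Q_{\mathbf c}(x)=\sum_tc_tx^t$, and define $\mathbf c^*$ by
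$$Q_{\mathbf c^*}(x)=(1-x)^q\prod_{i=1}^q(1-x/x_i).$$
Then $c_0^*=1$, $|\mathbf c^*|\le C^q$, and
$$|Q_{\mathbf c^*}(G)\zeta|^2\le CV(C/q)^q\le e^{-\{1/4+o(1)\}\ell_n}. \tag{A.11}$$

*Step 2. Estimating the moments.* Use the groups and batches of Section 3.3. Within a group, for $t\le4q$, set
$$w_0=E^{(1)}(\Psi R),\qquad w_t=E^{(t+1)}(\Psi\Psi^T)\,w_{t-1},\qquad \mu_t=w_t^TE^{(t_n)}(\Psi R).$$
Then $Ew_t=G^t\zeta$ and $E\mu_t=\zeta^TG^t\zeta$.

Let $B=C(1+\bar dN/n_0)$ with $C$ large, and let $v_t=\sup_{|v|=1}\operatorname{Var}(v^Tw_t)$. Conditioning on $w_{t-1}$ and using Lemma A.2 gives
$$E|w_t|^2\le B^{t+1}V,\qquad v_0\le\frac{CNV}{n_0},\qquad v_t\le Bv_{t-1}+\frac{CN}{n_0}E|w_{t-1}|^2.$$
Hence $v_t\le C(t+1)B^tNV/n_0$. Also $\operatorname{Var}(\mu_t)\le v_0E|w_t|^2+|\zeta|^2v_t$. Since $B^{4q+1}=n^{2/(5s)+o(1)}$ and $s\ge2$, all these variances are at most $n^{-3/5+o(1)}$. By (F5), with high probability the medians $\bar w_t$ and $\bar\mu_t$ are within $n^{-2/7}$ of their targets in every coordinate.

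*Step 3. Choosing the polynomial.* Let $\hat{\mathbf c}$ minimize
$$\sum_{i,j=0}^{2q}c_ic_j\bar\mu_{i+j}+n^{-1/4}|\mathbf c|^2\quad\text{subject to }c_0=1.$$
If there is no unique minimizer, return the empty set. On the event of Step 2, the double sum differs from $|Q_{\mathbf c}(G)\zeta|^2$ by at most $(2q+1)n^{-2/7}|\mathbf c|^2\le n^{-1/4}|\mathbf c|^2/2$. A unique minimizer then exists. Comparison with $\mathbf c^*$ and (A.11) give
$$|Q_{\hat{\mathbf c}}(G)\zeta|^2+\tfrac12n^{-1/4}|\hat{\mathbf c}|^2\le e^{-\ell_n/5}.$$
In particular $|\hat{\mathbf c}|\le n^{1/8}$.

Put $\hat\beta=-\sum_{t=1}^{2q}\hat c_t\bar w_{t-1}$. Then
$$\beta^*-\hat\beta=G^{-1}Q_{\hat{\mathbf c}}(G)\zeta+\sum_{t=1}^{2q}\hat c_t(\bar w_{t-1}-G^{t-1}\zeta).$$
Each variable has at most $CN$ coordinates. The norm of its block is therefore at most
$$Ce^{-\ell_n/10}+n^{1/10+1/8-2/7+o(1)}=o(1/\log n).$$
It follows that $\max_l\|\hat\alpha_l-\alpha_l\|_2=o(1/\log n)$ with high probability, and the rule (3.3) is consistent. ∎
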